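# Apprenticeship learning with soft homomorphisms: minimax expected regret from independent examples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imitation learning; Transfer learning; Soft homomorphism; Minimax rates

## Abstract

We ask how well an apprentice can perform by copying an expert's actions from similar states. The horizon is $H$, there are $M$ independent examples per time-step ($HM$ trajectories suffice), and regret is averaged over the examples. We give a rule that combines a local soft homomorphism with one convex program per step. If the homomorphism preserves given convex classes of value functions, the regret against any expert is at most the sum of the worst-case values of these programs. For every choice of classes, this is minimax optimal within a factor of six when the number of actions is unrestricted.

We then prove that any $n\ge2$ points in the unit ball of $\mathbb R^d$, $d\ge2$, admit doubly stochastic weights that put a point, on average, within $24n^{-2/d}$ of the barycenter of the others. This gives the minimax regret $\Theta(HM^{-2/d})$ for smooth contractive systems with state-independent noise, bounded expert states and a known homomorphism. The expert's policy and state distribution need no regularity. Without the homomorphism, some planar systems of this kind require a number of trajectories exponential in $H$. Polynomially many suffice again if the state space is bounded and the expert is optimal.

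## 1. Introduction

A robot that learns from a few demonstrations spends most of its time in states that its teacher never visited. Inverse reinforcement learning handles these states by fitting a reward and planning with it [2]. A more direct method is to find a similar state among the examples and repeat what the expert did there.

Boularias and Chaib-draa [4] developed the direct method using soft homomorphisms [19], which compare states through their transition probabilities. They left two questions open. The first is whether such a transfer can be given a guarantee. The difficulty they identified is that the correct action can change between states that look alike. The second is what can be done without a transition model.

Later theory largely assumes finitely many states [16,17], a small class containing the expert's policy [9], or a small class containing the reward [12]. A small class containing the expert's value function is not sufficient for offline imitation [20]. In continuous systems, errors can grow exponentially with the horizon [18]. The closest positive result is that of Block et al. [3], who reduce the imitation of arbitrary experts to conditional generative modeling, given stabilizing controllers. These works do not determine the best way to transfer examples under a given notion of similarity.

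In this paper, we determine it up to a constant factor, for expected regret and independent examples. The rule differs from that of [4] in two ways. It chooses a neighbor using doubly stochastic weights, and it uses the homomorphism to carry a reference state from one step to the next. The results are as follows.

* For any convex value classes preserved by the homomorphism, one convex program gives the minimax regret within a factor of six, over problems with unrestricted finite action sets (Theorems 1 and 2). The lower bound holds even with known dynamics and an optimal expert.
* For smooth nonexpansive systems in dimension $d\ge2$ with bounded expert states, the regret is $\mathrm{poly}(H)M^{-2/d}$ (Theorems 3 and 4). This is the *square* of the spacing between evenly spread examples. The exponent is optimal, and the nearest-neighbor rule misses it when $d\ge3$ (Theorem 5).
* Without the homomorphism, an arbitrary expert can require exponentially many trajectories in a contractive planar system. An optimal expert in a bounded Lipschitz nonexpansive system of fixed dimension requires only polynomially many (Theorems 6 and 7).

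Several ideas are borrowed. Treating the test point symmetrically with the examples comes from Haussler et al. [10]. Preserving the expert's marginal distributions is used in [3,16]. The reference state resembles the guide of Krasovskii and Subbotin [13], and it is updated by reusing inferred noise, as in [5]. Nearby sample transitions are stitched together for policy evaluation in [8]. Weights that reconstruct points from their neighbors appear in [7]. Second-order bias is known for nearest-neighbor matching under conditions on the sampling distribution and its support [1,21], whereas Theorem 3 holds for every point set.

Sections 2 and 3 give the setting and the algorithm. Section 4 analyzes it for general classes and Section 5 for smooth systems. Section 6 removes the homomorphism, and Section 7 discusses the limits of the results.

## 2. Background

A Markov decision process (MDP) has a state space $\mathcal S$, an action space $\mathcal A$, an initial distribution, transition kernels $T_t(ds'|s,a)$ and bounded rewards $R_t(s,a)$, for $t=1,\dots,H$. A discount can be absorbed in the rewards. Spaces are standard Borel, and all functions and selections are taken to be measurable. A policy may randomize and use memory. Its value is $V(\pi)=\mathbb E_\pi\sum_tR_t(s_t,a_t)$.

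Let $\mu_t$ be the law of $(s_t,a_t)$ under the expert's policy $\pi^E$. We also write $\mu_t$ for its state marginal. For any expert,

$$\mu_{t+1}(ds')=\int T_t(ds'|s,a)\,\mu_t(ds,da).\tag{1}$$

The learner receives $H$ independent batches, where batch $t$ holds $M\ge1$ independent pairs drawn from $\mu_t$. Such batches are obtained by dividing $HM$ trajectories into $H$ groups. The learner sees no rewards and has no practice episodes. The *regret* of its policy $\hat\pi$ is

$$\mathrm{Reg}=V(\pi^E)-\mathbb E\,V(\hat\pi),$$

where the expectation is over the examples, as in [16]. We put $n=M+1$.

## 3. Apprenticeship learning by transfer

### 3.1. Local transfer functions

Suppose that the apprentice is in state $s$, copies action $a$ from an example state $y$, and reaches $s'$. A *transfer function* $f_t(dz|s,y,a,s')$ returns a corresponding successor $z$ of $y$. We require that $z=s'$ almost surely when $s=y$. The transfer function is a *local soft homomorphism* if

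$$\int T_t(ds'|s,a)\,f_t(dz|s,y,a,s')=T_t(dz|y,a).\tag{2}$$

This is the homomorphism equation of [4, Eq. (22)] at depth one, for one action, with $s$ mapped to $y$. The analysis also covers transfer functions that do not satisfy Eq. (2), such as the model-free choice $z=s'$.

### 3.2. Assumptions

A *value class* is a nonempty set of bounded functions on $\mathcal S$ that is closed under adding constants and under averaging uniformly bounded families. In particular, it is convex. It describes a notion of similarity: states are similar when its functions take similar values on them.

Let $\mathcal V_1,\dots,\mathcal V_H$ be value classes, and let $\mathcal V_{H+1}$ be the constants. An MDP and a transfer function *preserve* these classes if

$$s\mapsto R_t(s,a)+\iint U(s',z)\,f_t(dz|s,y,a,s')\,T_t(ds'|s,a)\quad\text{belongs to }\mathcal V_t\tag{3}$$

for all $t,y,a$ and every $U$ such that $U(\cdot,z)\in\mathcal V_{t+1}$ for all $z$ and $|U|\le(H-t)\sup|R|$.

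This condition does not involve the expert. It allows arbitrary dependence on the action and on $z$. Section 5 verifies it for smooth systems.

### 3.3. The transfer program

Let $\mathcal W_n$ be the set of $n\times n$ doubly stochastic matrices with zero diagonal. For $x=(x_1,\dots,x_n)\in\mathcal S^n$, define

$$e_{\mathcal V}(W;x)=\frac1n\sum_{j=1}^n\sup_{v\in\mathcal V}\Big[v(x_j)-\sum_iW_{ij}v(x_i)\Big],\qquad
\kappa_n(\mathcal V)=\sup_x\min_{W\in\mathcal W_n}e_{\mathcal V}(W;x).\tag{4}$$

The entry $W_{ij}$ is the probability that state $x_i$ borrows the action of $x_j$. The error is convex in $W$. It is nonnegative, as one sees by using the same $v$ for all $j$.

**Algorithm 1.** Balanced transfer of examples.

Set the reference state $z_1=s_1$. For $t=1,\dots,H$:

1. Insert $z_t$ at a uniformly random position $I$ among the states of batch $t$, obtaining $x=(x_1,\dots,x_n)$.
2. Compute $W=W_t(x)\in\mathcal W_n$ from $x$ alone. By default, minimize $e_{\mathcal V_t}(W;x)$.
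3. Draw $J$ with probabilities $W_{IJ}$. Since $J\ne I$, position $J$ holds an example $(y_t,a_t)$.
4. Execute $a_t$, observe $s_{t+1}$, and draw $z_{t+1}$ from $f_t(\cdot|s_t,y_t,a_t,s_{t+1})$.

## 4. Transfer error analysis

### 4.1. An upper bound on the regret

**Theorem 1.** *Suppose that the classes $\mathcal V_t$ are preserved. For every expert and every choice of the maps $W_t$, Algorithm 1 satisfies*

$$\mathrm{Reg}\le\sum_{t=1}^H\mathbb E_{x\sim\mu_t^{\otimes n}}\,e_{\mathcal V_t}(W_t(x);x).$$

*With the default choice, $\mathrm{Reg}\le\sum_t\kappa_n(\mathcal V_t)$.*

**Proof.** Let $K_t(dy,da|z)$ be the law of the example selected when $z_t=z$, averaged over batch $t$. This batch is independent of all earlier steps, so $(s_t,z_t)$ is a Markov chain after averaging over the data. Its value functions satisfy $U_{H+1}=0$ and

$$G_t(s;y,a)=R_t(s,a)+\iint U_{t+1}(s',z')\,f_t(dz'|s,y,a,s')\,T_t(ds'|s,a),$$

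$$U_t(s,z)=\int G_t(s;y,a)\,K_t(dy,da|z).$$

The kernel $K_t$ does not depend on $s$. Backward induction with Eq. (3) therefore shows that $G_t(\cdot;y,a)$ and $U_t(\cdot,z)$ belong to $\mathcal V_t$.

Fix $t$ and run steps 1–3 on a fresh state $z\sim\mu_t$. For the analysis, attach to $z$ an action drawn from its conditional law under $\mu_t$. The resulting pairs $(x_i,a_i)$, $i\le n$, are independent draws from $\mu_t$ and are independent of $I$. Given these pairs,

$$\Pr(I=i,J=j)=W_{ij}/n.\tag{5}$$

The columns of $W$ sum to one, so $J$ is uniform given the pairs. Hence the selected example $(y,a)$ has law $\mu_t$.

Put $u_t=\mathbb E_{z\sim\mu_t}U_t(z,z)$. By definition, $u_t=\mathbb E\,G_t(z;y,a)$. Since the transfer function returns $s'$ when $s=y$, Eq. (1) gives

$$\mathbb E\,G_t(y;y,a)=\mathbb E_{\mu_t}R_t+u_{t+1}.$$

We have $u_1=\mathbb EV(\hat\pi)$ and $u_{H+1}=0$. Summing over $t$ yields

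$$\mathrm{Reg}=\sum_t\mathbb E\big[G_t(y;y,a)-G_t(z;y,a)\big].$$

Write $v_j=G_t(\cdot;x_j,a_j)\in\mathcal V_t$. By Eq. (5), term $t$ is the expectation of

$$\frac1n\sum_j\Big[v_j(x_j)-\sum_iW_{ij}v_j(x_i)\Big]\le e_{\mathcal V_t}(W;x).\qquad\square$$

The proof compares the value of one fixed continuation at two states. It never compares the expert's actions at those states, so changes in the expert's policy need not be detected.

### 4.2. A matching lower bound

We use the following form of the minimax theorem. For a bilinear function on finite-dimensional spaces, a minimum over a compact convex set commutes with a supremum over a convex set.

**Theorem 2.** *Let $\mathcal V_1,\dots,\mathcal V_H$ be any value classes with finite $\kappa_n(\mathcal V_t)$. For every learner, there are an MDP with finitely many actions, a transfer function preserving these classes, and a deterministic optimal expert such that*

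$$\mathrm{Reg}\ge\frac16\sum_t\kappa_n(\mathcal V_t).$$

*This holds even if the learner knows the dynamics and receives $M$ complete trajectories.*

**Proof.** We construct each step separately. If $\kappa=\kappa_n(\mathcal V_t)$ is zero, give all actions the same reward function in $\mathcal V_t$.

Otherwise, the minimax theorem gives states $x_j$ and functions $v_j\in\mathcal V_t$ such that

$$\min_{W\in\mathcal W_n}\sum_{i,j}W_{ij}\,[v_j(x_j)-v_j(x_i)]\ge0.99\,n\kappa.$$

By linear programming duality, there are numbers $\eta_i,\zeta_j$ with

$$\eta_i+\zeta_j\le v_j(x_j)-v_j(x_i)\quad(i\ne j),\qquad\sum_i(\eta_i+\zeta_i)\ge0.99\,n\kappa.$$

Set $r_j=v_j-v_j(x_j)+\zeta_j\in\mathcal V_t$ and $m_i=\eta_i+\zeta_i$. Then

$$r_i(x_i)-r_j(x_i)\ge m_i\qquad(j\ne i).\tag{6}$$

Keep the indices in $P=\{i:m_i>0\}$. If $P$ has one element, say $1$, then $m_1+m_2\ge0.99n\kappa$. In that case, take $P=\{1,2\}$, add $(m_1-m_2)/2$ to $r_2$, and replace both margins by $(m_1+m_2)/2$.

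In all cases, $|P|\ge2$ and Eq. (6) holds on $P$ with positive margins whose sum is at least $0.99n\kappa$. Positivity implies that the states $x_i$, $i\in P$, are distinct. Let $i_0$ have the smallest margin. The remaining margins make up at least half of the sum.

Draw the state at step $t$ independently of the past. Give probability $1/n$ to each $x_i$ with $i\in P\setminus\{i_0\}$, and the remaining probability to $x_{i_0}$. There are $n+100$ actions. Assign the rewards $r_i$, $i\in P$, to actions by a uniformly random injection, independently for each $t$. All other actions have reward $r_{i_0}-\max_im_i$. With the transfer function $z=s'$, the integral in Eq. (3) is constant, so the classes are preserved.

At $x_i$, the expert plays the action assigned to $r_i$. This is optimal, and any other action loses at least $m_i$. For $i\ne i_0$, the state $x_i$ is absent from the examples with probability $(1-1/n)^{n-1}\ge1/e$. Its correct action is then uniform among at least 100 actions, given everything the learner sees. The expected loss at step $t$ is thus at least

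$$\sum_{i\in P\setminus\{i_0\}}\frac{0.99\,m_i}{en}\ge\frac{0.99^2}{2e}\,\kappa\ge\frac\kappa6.$$

Sum over $t$ and fix injections for which the regret is at least its average. $\square$

Thus the program in Eq. (4) characterizes the minimax regret for every sequence of value classes. It remains to compute its value.

## 5. Bootstrapping in smooth systems

### 5.1. Representing examples as barycenters

An example is typically at distance $n^{-1/d}$ from its neighbors. For smooth values, the first-order error cancels if the states borrowing an action are centered on the state lending it. The next theorem shows that this can nearly be arranged for every point set, while keeping the weights doubly stochastic. The proof combines Minty's change of variables [14] with a duality argument in the spirit of low-crossing matchings [6].

**Theorem 3.** *Let $d\ge2$, $n\ge2$, and let $x_1,\dots,x_n$ lie in the unit ball of $\mathbb R^d$. Then*

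$$\min_{W\in\mathcal W_n}\ \frac1n\sum_j\Big\|x_j-\sum_iW_{ij}x_i\Big\|\le24\,n^{-2/d}.\tag{7}$$

*Every minimizer also satisfies $\frac1n\sum_{i,j}W_{ij}\|x_i-x_j\|^2\le48\,n^{-2/d}$.*

**Proof.** We first show that any points $w_1,\dots,w_n$ in the ball of radius 2 admit a permutation $\sigma$ without fixed points such that

$$\sum_i\|w_i-w_{\sigma(i)}\|^2\le192\,n^{1-2/d}.\tag{8}$$

For $d=2$, we use the classical fact that any finite set in the unit square has a closed tour whose squared edge lengths sum to at most 4 [15]. Scaling to a square of side 4 gives the bound 64.

For $d\ge3$, let $D$ be the smallest distance among $m$ of the points. Comparing volumes gives $m(D/2)^d\le(2+D/2)^d\le4^d$, so $D^2\le64m^{-2/d}$. Repeatedly remove a closest pair and let $\sigma$ swap it, until two or three points remain. A pair removed from $m$ points contributes at most $64[m^{-2/d}+(m-1)^{-2/d}]$. A cycle through the remaining points contributes at most 48. The total is at most $64\sum_{m\le n}m^{-2/d}\le192n^{1-2/d}$, which proves Eq. (8).

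By the minimax theorem, $n$ times the left side of Eq. (7) equals

$$\max_{\|g_1\|,\dots,\|g_n\|\le1}\ \min_{W\in\mathcal W_n}\sum_j\Big\langle g_j,\;x_j-\sum_iW_{ij}x_i\Big\rangle.$$

Fix the $g_j$ and apply Eq. (8) to $w_j=x_j+g_j$. Let $W$ be the average of the permutation matrices of $\sigma$ and $\sigma^{-1}$. Using $\langle u,v\rangle\le\|u+v\|^2/4$, the sum above equals

$$\frac12\sum_i\langle g_i-g_{\sigma(i)},\,x_i-x_{\sigma(i)}\rangle\le\frac18\sum_i\|w_i-w_{\sigma(i)}\|^2\le24\,n^{1-2/d}.$$

This proves Eq. (7). The last claim follows from $\|x_j\|\le1$ and the identity

$$\sum_{i,j}W_{ij}\|x_i-x_j\|^2=2\sum_j\Big\langle x_j,\;x_j-\sum_iW_{ij}x_i\Big\rangle,\tag{9}$$

which holds for every doubly stochastic $W$. $\square$

Eq. (7) is a second-order cone program of size polynomial in $n$ and $d$. It has no parameter to tune.

### 5.2. A second-order regret bound

Let $\mathcal S\subseteq\mathbb R^d$ be open and convex. Suppose that

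$$s'=\Phi_t(s,a,\xi),\qquad\xi\sim p_t(\xi|s,a)\,d\xi,$$

where $d\xi$ is any $\sigma$-finite reference measure. The noise may be discrete or absent. We call the system *$(\lambda,b,c)$-smooth*, with $0\le\lambda\le1$, if $R_t\in[0,1]$, the functions $R_t,\Phi_t,p_t$ are twice continuously differentiable in $s$, and

$$|\partial R_t|,\ |\partial^2R_t|\le1,\qquad\int\|\partial\Phi_t\|^2p_t\,d\xi\le\lambda^2,\qquad\int\|\partial^2\Phi_t\|\,p_t\,d\xi\le b,$$

$$\int\frac{(\partial p_t)^2}{p_t}\,d\xi\le c^2,\qquad\int|\partial^2p_t|\,d\xi\le c.$$

Here $\partial$ is the derivative in $s$ along any unit vector, and $0/0=0$. No regularity in $a$ is required.

The transfer function draws $\xi$ from its conditional law given $(s,a,s')$ and returns $z=\Phi_t(y,a,\xi)$. It satisfies Eq. (2) when $c=0$. Computing it often requires much less than a full model. If $s'=F_t(s,a)+\xi$, then

$$z=s'+F_t(y,a)-F_t(s,a),$$

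and the noise law may be unknown.

**Theorem 4.** *Consider a $(\lambda,b,c)$-smooth system with $d\ge2$, and any expert whose states lie in the unit ball. Put $\tau=1+\lambda+\dots+\lambda^{H-1}$. Algorithm 1, with the above transfer function and a minimizer of Eq. (7), satisfies*

$$\mathrm{Reg}\le24\,H\tau\,(1+cH)\,\big[2+(b+2\lambda c)\tau\big]\,n^{-2/d}.$$

**Proof.** Let $\mathcal V(L,\Lambda)$ consist of the bounded functions satisfying

$$|v(s+h)-v(s)|\le L\|h\|,\qquad|v(s+h)-2v(s)+v(s-h)|\le\Lambda\|h\|^2$$

whenever the arguments lie in $\mathcal S$. This is a value class. Equivalently, its members have a $\Lambda$-Lipschitz gradient of norm at most $L$. They therefore satisfy

$$v(x_j)-v(x_i)\le\langle\nabla v(x_j),x_j-x_i\rangle+\tfrac\Lambda2\|x_i-x_j\|^2.$$

For points in the unit ball and a minimizer $W$ of Eq. (7), Theorem 3 gives

$$e_{\mathcal V(L,\Lambda)}(W;x)\le24(L+\Lambda)\,n^{-2/d}.\tag{10}$$

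We now verify Eq. (3). Suppose that $U(\cdot,z)\in\mathcal V(L,\Lambda)$ for all $z$, and $|U|\le H$. The resampled noise has the same joint law with $s'$ as the true noise. The integral in Eq. (3) is therefore $\int Q(s,\xi)\,d\xi$, where

$$Q(s,\xi)=U\big(\Phi_t(s,a,\xi),\,\Phi_t(y,a,\xi)\big)\,p_t(\xi|s,a).$$

The second argument of $U$ does not depend on $s$. Along any line, $Q$ has a locally Lipschitz derivative, and almost everywhere

$$|\partial Q|\le L\|\partial\Phi_t\|p_t+H|\partial p_t|,$$

$$|\partial^2Q|\le\big(\Lambda\|\partial\Phi_t\|^2+L\|\partial^2\Phi_t\|\big)p_t+2L\|\partial\Phi_t\||\partial p_t|+H|\partial^2p_t|.$$

By the Cauchy–Schwarz inequality, the integrals of $\|\partial\Phi_t\|p_t$, $|\partial p_t|$ and $\|\partial\Phi_t\||\partial p_t|$ are at most $\lambda$, $c$ and $\lambda c$. Write first and second differences of $Q$ as integrals of its derivatives and apply Fubini's theorem. The classes $\mathcal V(L_t,\Lambda_t)$ are then preserved, where $L_{H+1}=\Lambda_{H+1}=0$ and

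$$L_t=1+cH+\lambda L_{t+1},\qquad\Lambda_t=1+cH+(b+2\lambda c)L_{t+1}+\lambda^2\Lambda_{t+1}.$$

Hence $L_t\le\tau(1+cH)$ and $\Lambda_t\le\tau(1+cH)[1+(b+2\lambda c)\tau]$. Apply Theorem 1 and Eq. (10). $\square$

Three cases illustrate the bound.

| System | What the apprentice must know | Regret |
|---|---|---|
| $c=0$, with $b$ and $\lambda<1$ fixed | the local homomorphism | $O(Hn^{-2/d})$ |
| $s'=s+\xi$, with a noise law depending only on $(t,a)$ | only this form | at most $48H^2n^{-2/d}$ |
| $s'=\xi$, with a density smooth in $s$ | no model, since $z=s'$ | at most $48H(1+cH)n^{-2/d}$ |

In the plane, the regret decreases as $1/M$, although the rewards and the expert's policy range over infinite-dimensional classes.

### 5.3. Optimality of the exponent

**Theorem 5.** *Let $d\ge2$. The following bounds hold with known dynamics and optimal experts whose states lie in the unit ball.*

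1. *Every learner has regret at least $Hn^{-2/d}/66$ on some $(0,0,0)$-smooth system with two actions.*
2. *With unrestricted finite action sets, every learner has regret at least $Hn^{-2/d}/12$ on some system whose rewards are affine and 1-Lipschitz in the state and whose transitions ignore the state and action.*
3. *Copying the Euclidean nearest example has regret at least $M^{-1/(d-1)}/128$ on some system with $H=1$, two actions and affine rewards.*

**Proof.** Put $\delta=n^{-1/d}$. A volume argument gives $n$ points $x_j$ in the unit ball with pairwise distances at least $\delta$.

(1) Draw each state independently and uniformly from these points. Let $\beta(u)=(1-4\|u\|^2)_+^3$, whose gradient and Hessian have norm at most 24. For $a=\pm1$ and independent random signs $\omega_{tj}$, set

$$R_t(s,a)=\frac12+\frac{a\delta^2}{24}\sum_j\omega_{tj}\,\beta\Big(\frac{s-x_j}\delta\Big).$$

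The bumps have disjoint interiors, so the system is smooth. At each step, the current state is absent from the batch with probability at least $1/e$. The expected loss is then $\delta^2/24$, and $24e<66$.

(2) Take $\mathcal V$ to be the 1-Lipschitz affine functions on the unit ball, and use $v_j(s)=\langle x_j,s\rangle$ in Eq. (4). By Eq. (9), every $W\in\mathcal W_n$ has error at least $\delta^2/2$. Apply Theorem 2.

(3) Choose $M$ points $u_l$ in the ball of radius $1/2$ of $\mathbb R^{d-1}$, separated by $\delta'=M^{-1/(d-1)}/2$. Draw the state uniformly from the $2M$ points $(\pm\delta'/4,u_l)$. Let $R(s,a)=(2+as^{(1)})/4$, where $a=\pm1$ and $s^{(1)}$ is the first coordinate. The nearest other point to each state is its twin of opposite sign. The state is unseen and its twin is seen with probability

$$\Big(1-\frac1{2M}\Big)^M-\Big(1-\frac1M\Big)^M\ge\frac12-\frac1e>\frac18.$$

The loss is then $\delta'/8$. $\square$

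Part 1 matches the first row of the table in both $H$ and $M$. Part 2 shows that further smoothness does not improve the exponent when the actions are unrestricted. Part 3 applies to the Euclidean neighbor rule used in [4].

## 6. Apprenticeship learning without a transfer function

### 6.1. Arbitrary experts

The transfer function cannot in general be replaced by a polynomial number of additional demonstrations. The lower bounds of [18] for stable systems restrict the learner's policy. The next bound allows every policy, and uses a stochastic system with a possibly suboptimal expert.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $H\ge1+16\ln(8N)$. For every learner that receives $N\ge1$ complete trajectories, but neither the noise law nor the transfer function, there is a planar $(\frac12,1,0)$-smooth system with a continuum of actions and a deterministic expert on the unit circle such that*

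$$\mathrm{Reg}\ge c_0H/\ln(8N).$$

**Proof.** We draw a system at random and bound the average regret. Put $\delta=(8N)^{-2}$, $K=\ln(1/\delta)$, $q=2^{-15}$, and

$$\Psi(u)=\sum_{k\ge1}\frac{(1-\delta)^k}k\cos ku=-\ln|1-(1-\delta)e^{iu}|.$$

Then

$$-1\le\Psi\le K,\qquad-\ln(\delta+|u|)\le\Psi(u)\le-\ln|\sin(u/2)|.\tag{11}$$

Independently for each $t$, let $\chi_t(u)=\cos(k_tu+\varphi_t)$, where $\varphi_t$ is a uniform angle and $\Pr(k_t=k)=(1-\delta)^k/(kK)$. Thus

$$\mathbb E\chi_t(u)=0,\qquad\mathbb E[\chi_t(u)\chi_t(v)]=\Psi(u-v)/(2K).\tag{12}$$

Divide the circle into arcs of length at most $\delta$, and let $\omega_t$ take independent random signs on these arcs.

*The system.* Let $\mathcal S$ be the open disc of radius 2, and write $\mathbf e(u)=(\cos u,\sin u)$. An action consists of an angle $y$ and a sign $\ell$, with reward

$$R_t(s,(y,\ell))=\tfrac18\big[4+\langle s,\mathbf e(y)\rangle+\chi_t(y)+\ell\,\omega_t(y)\big].$$

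The initial state is uniform on the unit circle. The transition into step $t$ is

$$s'=\mathbf e\big(\theta+B\langle s,\mathbf e(y+\pi/2)\rangle\big),$$

where $\theta$ is uniform. Given $\theta$, the multiplier $B$ is uniform on $[-128,128]$ with probability $q(1+\chi_t(\theta))/2$, and is zero otherwise. The first two state derivatives of the transition are bounded by $|B|$ and $B^2$. Since $\mathbb EB^2\le1/6$, the system is $(\frac12,1,0)$-smooth.

At $\mathbf e(x)$, the expert plays $(x,\omega_t(x))$. Its states are independent and uniform, so the demonstrations are independent of all the $\chi_t$.

*One step.* Let $x_t$ be the learner's state angle, $y_t$ its action angle, and $\Delta_t=x_t-y_t\in[-\pi,\pi]$. Condition on the demonstrations, the learner's random seed and its history before step $t\ge2$. These are independent of $\chi_t$, and $y_t$ becomes a function $Y(x_t)$. After averaging over $\chi_t$, the variables $B$ and $\theta$ are independent, so $x_t$ is uniform.

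Let $Z$ be an independent uniform variable on $[-128,128]$. By Eq. (12),

$$\mathbb E\chi_t(y_t)=\frac q{4K}\mathbb E\Big[\Psi\big(\theta-Y(\theta+Z\sin\Delta_{t-1})\big)-\Psi\big(\theta-Y(\theta)\big)\Big].$$

Substituting $x=\theta+Z\sin\Delta_{t-1}$ in the first term gives

$$-\mathbb E\chi_t(y_t)=\frac q{4K}\mathbb E\big[\Psi(\Delta_t)-\Psi(\Delta_t-Z\sin\Delta_{t-1})\big].\tag{13}$$

Call $\Delta$ *regular* if $\delta\le|\Delta|\le1/128$. For regular $\Delta$ and any $v$, the variable $u=v-Z\sin\Delta$ is uniform on an interval of half-length $w\in[64|\Delta|,1]$. Hence $\Pr(|\sin(u/2)|\le r)\le\pi r/w$. Integrating this tail bound and using Eq. (11),

$$\mathbb E_Z\Psi(u)\le1+\ln(\pi/w)\le-\ln(2|\Delta|)-1\le\Psi(\Delta)-1.$$

For every $v$ and $\Delta$, we therefore have

$$\mathbb E_Z\Psi(v-Z\sin\Delta)\le\Psi(\Delta)-1+(K+2)\,\mathbf 1\{\Delta\text{ is not regular}\}.\tag{14}$$

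*Summation.* The average regret satisfies

$$8\,\mathrm{Reg}=\sum_t\mathbb E\big[(1-\cos\Delta_t)+(1-\ell_t\omega_t(y_t))-\chi_t(y_t)\big].$$

Let $C_t\ge0$ be the expectation of the first two terms. The first is at least $q/2$ when $|\Delta_t|>1/128$. The second has conditional mean one when the arc of $y_t$ contains no state demonstrated at step $t$. If that arc does contain such a state and $|\Delta_t|<\delta$, then $x_t$ is within $2\delta$ of a demonstrated state. This has probability at most $\delta N$. Consequently,

$$\tfrac q2\Pr(\Delta_t\text{ is not regular})\le C_t+\tfrac q2\delta N.$$

Insert Eq. (14) in Eq. (13) and sum. The terms $\Psi(\Delta_t)$ telescope, and $\mathbb E\chi_1(y_1)=0$. Since $K\ge2$ and $\delta N\le1/(4K)$,

$$8\,\mathrm{Reg}\ge\frac q{4K}\big[(H-1)-(K+1)\big]-\frac q2(H-1)\delta N\ge\frac q8\Big(\frac{H-1}K-4\Big).$$

The claim follows from $K=2\ln(8N)$ and $H-1\ge8K$. $\square$

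A sufficiently small constant regret thus requires $e^{\Omega(H)}$ trajectories. With the local homomorphism, Theorem 4 gives regret $O(H^2/N)$ on the same systems whenever $N\ge H$.

### 6.2. Optimal experts

If the expert is optimal, the action of any nearby example is nearly optimal. The apprentice can then choose the one most likely to keep it near the data. We make this choice by pessimistic dynamic programming, a standard device in offline reinforcement learning [11].

**Theorem 7.** *Let $(\mathcal S,\rho)$ be a metric space of diameter at most one, partitioned into $m$ cells of diameter at most $h$. Suppose that $R_t(\cdot,a)$ is 1-Lipschitz, and that $s\mapsto\int v\,dT_t(\cdot|s,a)$ is 1-Lipschitz whenever $v$ is. If the expert is optimal, a learner that knows only the metric and the partition, and receives $HM$ trajectories, achieves*

$$\mathrm{Reg}\le4H^3h+18H^4m\iota/M,\qquad\iota=\ln(3mHM).$$

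**Proof.** Batch $t$ now consists of transitions $(s_i,a_i,s_i')$. Let $n_C$ of them start in cell $C$, and put $D(s,C)=\sup_{x\in C}\rho(s,x)$. Set $U_{H+1}=0$ and, using only cells with $n_C\ge1$, define

$$u_t(C)=\frac{1+1/H}{n_C}\sum_{s_i\in C}U_{t+1}(s_i')+\frac{2H^2\iota}{n_C},$$

$$U_t(s)=\min\Big\{H,\ \min_C\big[(H-t+1)D(s,C)+u_t(C)\big]\Big\}.$$

The policy copies a uniformly chosen example from the minimizing cell. The function $U_t$ takes values in $[0,H]$ and is $(H-t+1)$-Lipschitz.

For $X\in[0,H]$, convexity gives $\mathbb Ee^{-X/H^2}\le e^{-\mathbb EX/(H(H+1))}$. Condition on the later batches and on the pairs $(s_i,a_i)$, and apply Markov's inequality and a union bound. With probability at least $1-1/M$, all steps and nonempty cells satisfy

$$\frac1{n_C}\sum_{s_i\in C}\int U_{t+1}\,dT_t(\cdot|s_i,a_i)\le u_t(C).$$

On this event, $U_t(s)$ bounds the expected sum of distances from the apprentice to the examples it copies, starting from $s$ at step $t$. Indeed, this sum never exceeds $H$. The current distance is at most $D(s,C)$, and by induction the later distances have expected sum at most $u_t(C)+(H-t)D(s,C)$.

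Optimal action values are $H$-Lipschitz, by backward induction. Copying an optimal action from distance $D$ therefore has an optimality gap of at most $2HD$. Regret is the expected sum of these gaps. Writing $w_t=\mathbb E\int U_t\,d\mu_t$, we obtain $\mathrm{Reg}\le2H(w_1+H/M)$.

To bound $w_t$, use the cell containing $s$, or the cap $H$ if that cell is empty. The successors of the examples in a cell have the expert's conditional next-state law. Also, $\sum_C\mu_t(C)\,\mathbb E[1/(n_C+1)]\le m/M$. Hence

$$w_t\le Hh+(1+1/H)w_{t+1}+4H^2\iota m/M.$$

This gives $w_1\le2H(Hh+4H^2\iota m/M)$ and the stated bound. $\square$

In fixed dimension $d$, taking $h=M^{-1/(d+1)}$ gives regret $\mathrm{poly}(H)M^{-1/(d+1)}$, up to a logarithm. After rescaling, the theorem covers all $(\lambda,b,0)$-smooth systems on bounded state spaces, including those of Theorem 6 with the expert replaced by an optimal one.

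## 7. Discussion

The analytical method of [4] assumes known dynamics and a near-optimal expert. For bounded smooth nonexpansive systems of fixed dimension with state-independent noise, Theorems 4, 6 and 7 separate these two kinds of knowledge. Either a local homomorphism or an optimal expert makes polynomially many demonstrations sufficient. With neither, exponentially many can be necessary.

The results have the following limits.

* The guarantees concern Algorithm 1 above, not the voting algorithm of [4]. We report no experiments.
* The bounds match for independent batches. For complete trajectories, the upper bounds use $HM$ of them and the lower bounds allow $M$, which leaves a factor $H$ in the sample size.
* Regret is averaged over the examples. For an optimal expert, the loss is nonnegative and Markov's inequality applies. For any expert and rewards in $[0,1]$, one can mix the policies learned from $k$ independent data sets. By Hoeffding's inequality, the loss exceeds its mean by at most $H\sqrt{\ln(1/\epsilon)/(2k)}$ with probability $1-\epsilon$.
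* Hard obstacles violate the smoothness required by Theorem 4. Theorem 1 applies to any classes that such a system preserves, but we claim no second-order rate for it.

## 8. Conclusion and future work

When a known transfer function preserves convex classes of values, one convex program determines, within a factor of six, the minimax expected regret from independent examples with unrestricted actions. Copying actions according to its solution attains this regret. For smooth nonexpansive systems with bounded expert states and $d\ge2$, the resulting rate is $M^{-2/d}$, whatever the expert's policy.

Two questions remain open. One is whether the same trajectories can be reused at every step without weakening the bound. The other is the optimal exponent for an optimal expert when no transfer function is available, for which Theorem 7 gives only an upper bound on the regret.
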